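# On the statistical benefits of stopping the Sinkhorn algorithm early for Wasserstein estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number $\ell$ of Sinkhorn iterations as a statistical parameter of Wasserstein estimators with entropic regularization $\lambda$. Existing risk bounds treat a finite $\ell$ as a source of error. We show that, in a well-specified model, it is the convergence of the algorithm that loses information. For mixture proportions, we obtain the limit law of the estimators for any number of iterations, including when $\lambda\to0$. Outside an explicit degenerate case, every additional iteration strictly increases the volume of the asymptotic confidence ellipsoid, and the Cramér–Rao bound is attained if and only if $\lambda\ell\to0$. These results hold in every dimension for the Sinkhorn divergence. The efficiency criterion also holds for the plain entropic cost in dimension at most three. The gain over converged estimators can be arbitrarily large, and no choice of $\lambda\in(0,1]$ recovers it.

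## 1 Introduction

A Wasserstein estimator fits a model to data by making an optimal transport (OT) cost small [4]. In practice, the cost is regularized by entropy [8], and each of its gradients is computed with a limited number of Sinkhorn iterations [13]. The estimator therefore depends on two parameters, the regularization $\lambda$ and the number of iterations $\ell$.

Bigot, Freulon, Hejblum and Leclaire [1] analyzed both parameters for the estimation of class proportions. They showed that regularized estimators can match un-regularized ones at a lower computational cost. Their risk bound decreases with $\ell$, yet their experiments suggested that fewer iterations could give *better* estimates. They left open the explanation of this effect, as well as a direct control of the estimated weights.

In this paper, we address both questions for well-specified models. We prove that early stopping can turn a Wasserstein estimator into an asymptotically efficient one, and we determine exactly when it does.

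### 1.1 Proportions estimation with finitely many Sinkhorn iterations

Let $\mu_\theta=\sum_{k=1}^K\theta_k\mu_k$, where $\theta$ belongs to the probability simplex $\Sigma_K$. We observe $n$ points from $\nu=\mu_{\theta^*}$. The components $\mu_k$ are either known or observed through labelled samples. Algorithm 1 of [1] moves $\theta$ along the dual potential returned by $\ell$ Sinkhorn iterations. We study the stationary points $\hat\theta$ of this scheme and of a debiased version of it.

When $\lambda\to0$ and $\lambda\ell\to t\in[0,\infty]$, under the sampling conditions of Section 3, we prove that

$$\sqrt n(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,V_t).$$

The influence function is, up to normalization, the Fisher score averaged along a heat flow during the time $[0,t]$. Hence $V_0$ is the inverse Fisher information, while $V_\infty$ corresponds to the converged algorithm. We then show that $\det V_t$ increases with $t$. For the debiased estimator, this monotonicity also holds at each fixed $\lambda$, from one iteration to the next.

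### 1.2 Related works

The number of iterations enters the bounds of [1, 6, 17, 23] through an optimization error, which is added to the statistical error. Such bounds cannot reveal a benefit of stopping.

For converged potentials, limit laws are known at fixed $\lambda$ [14, 15], for decreasing $\lambda$ [26], and for $\lambda=0$ when $d\le3$ [16, 19]. Lavenant et al. [20] computed the Hessian of the Sinkhorn divergence, which is the case $\ell=\infty$ of our operator $F_{\lambda,\ell}$. The efficiency of Wasserstein and kernel estimators is discussed in [2, 5, 11]. These works do not compare stopping times.

The time scale $\lambda\ell$ comes from the continuous limit of the Sinkhorn algorithm between smooth densities [3, 9]. The interpretation of early stopping as a spectral filter is classical in regression [30], where the filter trades bias against variance. Here all stopping times give a centered limit law, and only the variance changes.

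### 1.3 Organization of the paper

Section 2 gives the background and the model. Section 3 defines the estimators and states the main results. Section 4 measures the gain and compares our results with earlier ones. Section 5 discusses their scope. The proofs are gathered in Appendices A and B.

## 2 Background on regularized optimal transport and on the mixture model

### 2.1 The regularized problem and the Sinkhorn iterations

**Notations.** The set $\mathcal X\subset\mathbb R^d$ is a convex body with $C^\infty$ boundary, and $c(x,y)=\|x-y\|^2$. We write $\alpha(g)=\int g\,d\alpha$. Throughout, $0<\lambda\le1$, $\ell\in\{1,2,\dots,\infty\}$, and

$$\tau=\min(\lambda\ell,1),\qquad N=\tau/\lambda=\min(\ell,1/\lambda).$$

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the model of Assumption 2.1.

For probability measures $\alpha,\beta$ on $\mathcal X$, let $W_\lambda(\alpha,\beta)$ be the minimum of $\pi(c)+\lambda\,\mathrm{KL}(\pi|\alpha\otimes\beta)$ over their couplings. Thus $W_0$ is the squared Wasserstein distance. The regularized $c$-transform is

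$$\psi^{c,\lambda}_\beta(x)=-\lambda\log\int e^{(\psi(y)-c(x,y))/\lambda}d\beta(y),$$

and the semi-dual formulation reads

$$W_\lambda(\alpha,\beta)=\max_\psi\ \alpha(\psi_\beta^{c,\lambda})+\beta(\psi).\tag{2.1}$$

Starting from a continuous function $\varphi_0$, the Sinkhorn iterations between $\alpha$ and $\beta$ are

$$\psi_j=(\varphi_{j-1})^{c,\lambda}_\alpha,\qquad\varphi_j=(\psi_j)^{c,\lambda}_\beta,\qquad j\ge1.\tag{2.2}$$

They converge uniformly to optimal potentials $(\varphi_\infty,\psi_\infty)$ [27].

The self-transport potential $\omega_\alpha$ is the unique solution of $\omega=\omega^{c,\lambda}_\alpha$. The Sinkhorn divergence is

$$S_\lambda(\alpha,\beta)=W_\lambda(\alpha,\beta)-\alpha(\omega_\alpha)-\beta(\omega_\beta),$$

and it vanishes when $\alpha=\beta$. By [10], $W_\lambda$ and $S_\lambda$ are convex in $\alpha$, with first variations $\varphi_\infty$ and $\varphi_\infty-\omega_\alpha$. Up to additive constants, these potentials depend continuously on the measures.

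We attach to (2.2) the quantities

$$r_j=e^{(\varphi_{j-1}-\varphi_j)/\lambda},\qquad\pi_j=e^{(\varphi_j\oplus\psi_j-c)/\lambda}\alpha\otimes\beta,\qquad\pi_j'=r_j(x)\pi_j.$$

The first marginal of $\pi_j$ is $\alpha$. The marginals of $\pi'_j$ are $\rho_j=r_j\alpha$ and $\beta$. We set $h_j=\mathrm{KL}(\alpha|\rho_j)$. The following facts are classical [21, 27].

**Lemma 2.1.** *For all $j\ge1$,*

$$\alpha(\varphi_j-\varphi_{j-1})=\lambda h_j,\qquad\beta(\psi_{j+1})\ge\beta(\psi_j),\qquad h_{j+1}\le h_j.$$

*Proof.* The first identity follows from the definition of $r_j$. Since $\pi_j=e^{(\psi_j-\psi_{j+1})(y)/\lambda}\pi'_{j+1}$, the second marginal of $\pi_j$ is $\sigma_j=e^{(\psi_j-\psi_{j+1})/\lambda}\beta$. Thus $\beta(\psi_{j+1}-\psi_j)=\lambda\mathrm{KL}(\beta|\sigma_j)\ge0$. By data processing,

$$h_{j+1}\le\mathrm{KL}(\pi_j|\pi'_{j+1})=\mathrm{KL}(\sigma_j|\beta)\le\mathrm{KL}(\pi_j|\pi_j')=h_j.\qquad\square$$

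### 2.2 Definition of the problem and quantities of interest

**Assumption 2.1.** The components $\mu_1,\dots,\mu_K$ have positive, linearly independent densities $f_k\in C^\infty(\mathcal X)$. The target is $\nu=\mu_{\theta^*}$, with $\theta_k^*>0$ for all $k$.

This assumption is in force unless stated otherwise. Let $f$ be the density of $\nu$. In expansions and covariances, we identify $\theta$ with its first $p=K-1$ coordinates. The score and the Fisher information are

$$s=\Big(\frac{f_k-f_K}{f}\Big)_{k\le p},\qquad I=\nu(ss^\top),$$

so that $\mu_\theta=(1+(\theta-\theta^*)^\top s)\nu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\nu)$. The centered functions form the space $L_0^2$, and $\mathcal S\subset L^2_0$ is the span of $s_1,\dots,s_p$.

To a bounded, positive, injective operator $F$ on $L^2_0$, we associate an influence function and its covariance:

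$$\chi[F]=\nu\big((Fs)s^\top\big)^{-1}Fs,\qquad V[F]=\nu\big(\chi[F]\chi[F]^\top\big).$$

Both are unchanged when $F$ is multiplied by a positive number.

Two operators will be used. The first is the self-transport operator

$$P_\lambda g(x)=\int H(x,y)g(y)\,d\nu(y),\qquad H=e^{(\omega_\nu\oplus\omega_\nu-c)/\lambda}.$$

It is a compact, symmetric Markov operator. It is positive and injective because the Gaussian kernel is. The second is the weighted Laplacian

$$\mathcal Lg=-\frac1{2f}\operatorname{div}(f\nabla g),$$

with Neumann boundary conditions. On $L_0^2$, we set

$$F_{\lambda,\ell}=\sum_{j=1}^\ell P_\lambda^{2j-1},\qquad G_{\lambda,\ell}=\sum_{j=1}^\ell(1+\lambda\mathcal L)^{-j},\qquad F_t=\frac1{\min(t,1)}\int_0^te^{-u\mathcal L}du,$$

for $0<t\le\infty$, and $F_0=\mathrm{Id}$. Finally, $V_{\lambda,\ell}=V[F_{\lambda,\ell}]$ and $V_t=V[F_t]$. In particular, $V_0=I^{-1}$.

## 3 Limit laws and efficiency of early-stopped Wasserstein estimators

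### 3.1 Definition of the estimators

Let $\hat\nu$ and $\hat\mu_k$ be the empirical measures of independent samples from $\nu$ and $\mu_k$, of sizes $n$ and $m_k$. Put $\hat\mu_\theta=\sum_k\theta_k\hat\mu_k$. Known components correspond to $m_k=\infty$ and $\hat\mu_k=\mu_k$.

**Definition 3.1.** For $\theta\in\Sigma_K$, run (2.2) between $\hat\mu_\theta$ and $\hat\nu$, and set $\xi_\theta=\varphi_\ell-\varphi_0$. We call $\theta$ *stationary* if

$$\hat\mu_\theta(\xi_\theta)\le\hat\mu_{\theta'}(\xi_\theta)\qquad\text{for all }\theta'\in\Sigma_K.\tag{3.1}$$

We denote by $\hat\theta^W$ any stationary point for the initialization $\varphi_0=0$. We denote by $\hat\theta^S$ any stationary point for the initialization $\varphi_0=\omega_{\hat\mu_\theta}$.

Stationary points are the fixed points of a projected gradient step, so they exist by Brouwer's theorem. Our bounds hold for all of them simultaneously. For $\ell=\infty$, they are the minimizers of $W_\lambda(\hat\mu_\theta,\hat\nu)$ and of $S_\lambda(\hat\mu_\theta,\hat\nu)$.

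**Remark 3.1.** Inside the simplex, the points $\hat\theta^W$ are exactly the fixed points of Algorithm 1 in [1]. For finite $\ell$, they may differ from the minimizers of the truncated dual value used in the theory of [1]. For $\hat\theta^S$, we start from the self-transport potential, which the gradient of $S_\lambda$ requires anyway. With this choice, $\xi_\theta=0$ whenever $\hat\mu_\theta=\hat\nu$, for every $\ell$.

### 3.2 Limit laws

We now let $\lambda=\lambda_n$ and $\ell=\ell_n$ be deterministic sequences. The first result places no restriction on $d$ or on $\ell_n$.

**Theorem 3.1.** *Suppose that $n\lambda_n^{3d+5}\to\infty$ and that $n/m_k\to\varrho_k\in[0,\infty)$. Then*

$$\hat\theta^S-\theta^*=(\hat\nu-\hat\mu_{\theta^*})\big(\chi[F_{\lambda_n,\ell_n}]\big)+o_P(n^{-1/2}).\tag{3.2}$$

*Suppose moreover that one of the following holds:*

- *(a) $\lambda_n\to\lambda>0$ and $\ell_n\to\ell\le\infty$, in which case we put $F=F_{\lambda,\ell}$;*
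- *(b) $\lambda_n\to0$ and $\lambda_n\ell_n\to t\in[0,\infty]$, in which case we put $F=F_t$.*

*Then*

$$\sqrt n(\hat\theta^S-\theta^*)\rightsquigarrow\mathcal N\Big(0,\ V[F]+\sum_k\varrho_k\theta_k^{*2}\operatorname{Cov}_{\mu_k}(\chi[F])\Big).\tag{3.3}$$

The second result concerns the algorithm without debiasing. It rests on a deterministic inequality in which $\lambda$ may be arbitrarily small compared with the spacing of the data. Let $\mathcal E_n$ equal $n^{-1}$, $n^{-1}\log n$ or $n^{-2/d}$, according as $d=1$, $d=2$ or $d\ge3$.

**Theorem 3.2.** *Suppose that the components are known. For all $d,\lambda,\ell$ and every probability measure $\hat\nu$ on $\mathcal X$,*

$$\big\|\hat\theta^W-\theta^*-\hat\nu\big(\chi[G_{\lambda,\ell}]\big)\big\|\lesssim\frac{W_\lambda(\nu,\hat\nu)}{\tau^2},\qquad\|\chi[G_{\lambda,\ell}]\|_\infty\lesssim1.\tag{3.4}$$

*In particular, let $\hat\nu$ be the empirical measure, and suppose that $d\le3$ and*

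$$\sqrt n\,\big(\mathcal E_n+\lambda_n\log(2/\lambda_n)\big)=o(\tau_n^2).\tag{3.5}$$

*If $\lambda_n\ell_n\to t\in[0,\infty]$, then $\sqrt n(\hat\theta^W-\theta^*)\rightsquigarrow\mathcal N(0,V_t)$.*

### 3.3 Every iteration increases the generalized variance

The next theorem orders these covariances. When $K=2$, the determinant is the asymptotic variance itself.

**Theorem 3.3.** *One always has $V_{\lambda,\ell}\succeq I^{-1}$ and $V_t\succeq I^{-1}$. Moreover:*

*(i) If $\mathcal S$ is spanned by eigenfunctions of $P_\lambda$, then $V_{\lambda,\ell}=I^{-1}$ for all $\ell$. Otherwise,*

$$\det I^{-1}<\det V_{\lambda,1}<\det V_{\lambda,2}<\dots<\det V_{\lambda,\infty}.$$

*(ii) If $\mathcal S$ is spanned by eigenfunctions of $\mathcal L$, then $V_t=I^{-1}$ for all $t$. Otherwise, $t\mapsto\det V_t$ is strictly increasing on $[0,\infty]$.*

We call the model *non-degenerate* if the second alternative holds in (ii), and in (i) for every $\lambda$. Eigenfunctions of $\mathcal L$ have zero normal derivative, and those of $P_\lambda$ are real-analytic. It is therefore enough that some score has a nonzero normal derivative somewhere and that some score is not analytic.

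**Corollary 3.1.** *Let $\hat\theta$ be either $\hat\theta^S$, with $n\lambda_n^{3d+5}\to\infty$ and $n/m_k\to0$, or $\hat\theta^W$, with known components, $d\le3$ and (3.5). If $\lambda_n\ell_n\to0$, then*

$$\sqrt n(\hat\theta-\theta^*)\rightsquigarrow\mathcal N(0,I^{-1}).$$

*In a non-degenerate model, this convergence holds only if $\lambda_n\ell_n\to0$.*

*Proof.* The first claim is the case $t=0$ of Theorems 3.1 and 3.2. If $\lambda_n\ell_n\not\to0$, some subsequence satisfies (a), or (b) with $t>0$. Only the latter can occur under (3.5). By Theorem 3.3, the limiting covariance along this subsequence differs from $I^{-1}$. $\square$

For instance, $\hat\theta^S$ is efficient in every dimension with a single iteration and $\lambda_n=n^{-1/(3d+6)}$. For $d\le3$, $\hat\theta^W$ is efficient with $\lambda_n=n^{-2/3}$ and $\ell_n=\lceil n^{3/5}\rceil$.

### 3.4 Comparable sample sizes and other models

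When $m_k$ is of order $n$, as in [1], the relevant benchmark is the semiparametric bound with unknown components (see [7, 18]). It is reached by running the same algorithm a second time. Set

$$\hat w_k=\frac n{m_k}(\hat\theta_k^S)^2,\qquad|\hat w|=\sum_k\hat w_k,\qquad\tilde\nu=\frac{\hat\nu+\sum_k\hat w_k\hat\mu_k}{1+|\hat w|}.$$

Let $\tilde\theta$ be the estimator $\hat\theta^S$ computed with the target $\tilde\nu$, and put $\check\theta=(1+|\hat w|)\tilde\theta-\hat w$.

**Corollary 3.2.** *Let $m_k=\lceil n/\varrho_k\rceil$ with $\varrho_k>0$. If $n\lambda_n^{3d+5}\to\infty$ and $\lambda_n\ell_n\to0$, then $\check\theta$ is regular and asymptotically normal. Its asymptotic covariance is the smallest among regular estimators in the model where $f_1,\dots,f_K$ are unknown.*

The mixture structure serves to rule out distant stationary points. Locally, the same phenomenon occurs in any smooth model.

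**Proposition 3.1.** *Replace Assumption 2.1 by a known family of positive densities $f_\theta(x)$ on $\mathcal X$, smooth in $(\theta,x)$, with $\theta$ in an open subset of $\mathbb R^p$. Let $\nu=\mu_{\theta^*}$ and $s=\nabla_\theta\log f_\theta|_{\theta^*}$. Assume that $I$ is invertible and that $n\lambda_n^{3d+5}\to\infty$. Define $\xi_\theta$ with $\varphi_0=\omega_{\mu_\theta}$.*

*There is $\delta>0$ such that, with probability tending to one, the equation $\int\xi_\theta\nabla_\theta f_\theta\,dx=0$ has a root within $\delta\lambda_n^{2+d/4}$ of $\theta^*$. Any such root satisfies the conclusions of Theorem 3.1 with $m_k=\infty$. Theorem 3.3 and Corollary 3.1 remain valid for it.*

## 4 Size of the gain, and relation to the state of the art

One could hope to recover the loss of efficiency by tuning $\lambda$ and running the algorithm to convergence. The next result rules this out, even up to a constant factor.

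**Proposition 4.1.** *Let $\nu$ have any smooth positive density on $\mathcal X$, and let $M>0$. There is a two-component model satisfying Assumption 2.1, with $\theta^*=(1/2,1/2)$, such that*

$$\inf_{0<\lambda\le1}V_{\lambda,\infty}\ge M\,I^{-1}\qquad\text{and}\qquad V_\infty\ge M\,I^{-1}.$$

When $m_k\ge n$, the covariance in (3.3) lies between $V[F]$ and $2V[F]$. The gain is thus also unbounded in the sampling design of [1], without the second step of Corollary 3.2.

**Remark 4.1 (An explicit example).** Take $\mathcal X=[0,\pi]$, $\theta^*=(1/2,1/2)$, an integer $J\ge2$, and

$$f_{1,2}(x)=\frac1\pi\Big(1\pm\frac{\cos Jx+J^{-1}\cos x}{4}\Big).$$

Then $\nu$ is uniform and $\mathcal L\cos(jx)=\frac{j^2}{2}\cos(jx)$. Therefore

$$IV_t=\frac{(1+J^{-2})(1+R_t^2J^{-2})}{(1+R_tJ^{-2})^2},\qquad R_t=J^2\,\frac{1-e^{-t/2}}{1-e^{-tJ^2/2}}.$$

For $J=10$, this gives the following values.

| $t=\lim\lambda\ell$ | $0$ | $0.1$ | $1$ | $\infty$ |
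|---|---|---|---|---|
| $IV_t$ | $1$ | $1.14$ | $8.57$ | $25.5$ |

Asymptotically, the converged estimator needs $(J+1/J)^2/4$ times as many observations for the same accuracy.

**Remark 4.2 (Comparison with [1]).** For $d>4$ and under Assumption 2.1, the excess risk bound of [1] yields the rate $n^{-1/d}\sqrt{\log n}$ for the weights, with about $n^{4/d}$ iterations. With known components and the same choice $\lambda=n^{-2/d}$, inequality (3.4) gives $\mathbb E\|\hat\theta^W-\theta^*\|\lesssim n^{-2/d}\log n$ with $\lceil n^{2/d}\rceil$ iterations. With sampled components, Theorem 3.1 and Corollary 3.2 give the rate $n^{-1/2}$ and the optimal covariance. On the other hand, the bound of [1] requires neither smoothness nor correct specification.

**Remark 4.3 (Origin of the arguments).** The proof of Theorem 3.1 uses the reproducing kernel and the change of variables of [20]. Its global step adapts the positivity argument of [10] to unfinished iterations. The link between bi-stochastic kernels and weighted Laplacians goes back to [25], and we prove the version that we need.

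In [16, 19], converged OT is linearized by testing the marginal constraint against the solution of an elliptic problem. Theorem 3.2 uses a parabolic version of this idea. The iterates violate the marginal constraints, and we control the accumulated violations by the increase of the dual objective.

## 5 Conclusion and discussion

We have shown that the number of Sinkhorn iterations governs the efficiency of Wasserstein estimators. For small $\lambda$, the first iterations produce the Fisher score, and the following ones progressively remove its high frequencies. The condition $\lambda\ell\to\infty$, which makes the optimization error in [1] vanish, gives the largest asymptotic generalized variance in the family $(V_t)$.

Our results have several limitations. They concern well-specified models with smooth positive densities. Under misspecification, the population value of the estimator depends on $(\lambda,\ell)$, and more iterations may then be useful. The self-transport potential is assumed to be computed exactly, and the exponent $3d+5$ is not optimized. Finally, our comparisons are asymptotic, so they do not quantify the effect at the sample sizes used in the experiments of [1].

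## A Proofs of the main results

### A.1 The self-transport operator

We write $P=P_\lambda$ and $\mathcal L_\lambda=(1-P^2)/\lambda$.

**Lemma A.1.** *The following statements hold, with constants depending only on $\nu$.*

*(i) $H\lesssim\lambda^{-d/2}e^{-c/\lambda}$, and $\lambda\mapsto P_\lambda$ is norm continuous on $(0,1]$.*

*(ii) For $w\in L_0^2$, one has $\|w\|_2^2+\nu(\|\nabla Pw\|^2)\lesssim\langle w,\mathcal L_\lambda w\rangle$. Consequently, $\sum_{0\le i<\ell}\|P^{2i}\|_{L_0^2\to L_0^2}\lesssim N$.*

*(iii) If $\mathcal V\subset L_0^2$ is a finite-dimensional space of smooth functions, then $\langle v,F_{\lambda,\ell}v\rangle\gtrsim N\|v\|_2^2$ on $\mathcal V$. Here the constant also depends on $\mathcal V$.*

*(iv) If $\lambda\to0$ and $\lambda\ell\to t\in[0,\infty]$, then $F_{\lambda,\ell}/N$ and $G_{\lambda,\ell}/N$ converge strongly to $F_t$ on $L^2_0$.*

*Proof.* (i) The function $a=e^{\omega_\nu/\lambda}$ satisfies

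$$1/a(x)=\int e^{-c(x,y)/\lambda}a(y)\,d\nu(y).\tag{A.1}$$

For a cube $U$ of side $\sqrt\lambda$,

$$e^{-d}\Big(\int_Ua\,d\nu\Big)^2\le\iint_{U\times U}H\,d\nu\,d\nu\le\nu(U)\lesssim\lambda^{d/2}.$$

Summing over a grid in (A.1) gives $a\gtrsim\lambda^{-d/4}$. Inserting this bound in (A.1), and using $\nu(B(x,\sqrt\lambda))\gtrsim\lambda^{d/2}$, gives $a\lesssim\lambda^{-d/4}$. This proves the kernel bound. The potentials $\omega_\nu$ are uniformly bounded and uniformly Lipschitz, so their continuity in $\lambda$ follows from the Arzelà–Ascoli theorem and uniqueness.

(ii) Let $(X,Y)$ have law $H\,\nu\otimes\nu$. By (i), $\mathbb E[\|Y-X\|^{2m}|X]\lesssim\lambda^m$ for $m=1,2$. Direct computations give

$$\nabla Pw(x)=\frac2\lambda\operatorname{Cov}(w(Y),Y\,|\,X=x),\qquad\lambda\langle w,\mathcal L_\lambda g\rangle=\mathbb E\operatorname{Cov}(w(Y),g(Y)|X).\tag{A.2}$$

The Cauchy–Schwarz inequality yields $\nu(\|\nabla Pw\|^2)\lesssim\langle w,\mathcal L_\lambda w\rangle$. By the Poincaré inequality, the same bound holds for $\|Pw\|_2^2$, and hence for $\|w\|_2^2=\|Pw\|_2^2+\lambda\langle w,\mathcal L_\lambda w\rangle$. Thus $P^2\preceq1-\gamma_0\lambda$ on $L_0^2$ for some $\gamma_0>0$, which gives the last claim.

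(iii) For $v\in\mathcal V$ with $\|v\|_2=1$, we have $1-\langle v,Pv\rangle=\frac12\mathbb E(v(X)-v(Y))^2\lesssim\lambda$. Hence $\langle v,Pv\rangle\ge e^{-C\lambda}$ for small $\lambda$. After increasing $C$, this extends to all $\lambda\le1$ by continuity and strict positivity. Jensen's inequality for the spectral measure gives $\langle v,P^jv\rangle\ge e^{-C\lambda j}$, and we sum over $j$.

(iv) Let $g\in L^2_0$ be an eigenfunction, with $\mathcal Lg=\gamma g$. It is smooth, and the constants below may depend on it. Expanding $g(Y)$ around $X$ in (A.2) gives

$$\langle w,\mathcal L_\lambda g\rangle=\tfrac12\nu(\nabla g\cdot\nabla Pw)+O\big(\sqrt\lambda\,\langle w,\mathcal L_\lambda w\rangle^{1/2}\big).$$

The first term on the right equals $\gamma\langle w,Pg\rangle$, and $\|Pg-g\|_2\lesssim\sqrt\lambda$. Take $w=g-(1+\gamma)(1+\mathcal L_\lambda)^{-1}g$, so that $(1+\mathcal L_\lambda)w=\mathcal L_\lambda g-\gamma g$. Then

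$$\|w\|_2^2+\langle w,\mathcal L_\lambda w\rangle\lesssim\sqrt\lambda\,\big(\|w\|_2+\langle w,\mathcal L_\lambda w\rangle^{1/2}\big).$$

Thus $\|w\|_2\to0$. This means that the spectral measure of $g$ for $\mathcal L_\lambda$ concentrates at $\gamma$.

Now $F_{\lambda,\ell}/N$ is obtained by applying to $\mathcal L_\lambda$ the function

$$x\mapsto\sqrt{1-\lambda x}\;\frac{1-(1-\lambda x)^\ell}{\tau x},\qquad\gamma_0\le x\le1/\lambda.$$

These functions are uniformly bounded. They converge locally uniformly to $(1-e^{-tx})/(x\min(t,1))$, read as $1$ when $t=0$. Hence $F_{\lambda,\ell}g/N\to F_tg$, and strong convergence follows by density.

The operator $G_{\lambda,\ell}/N$ acts on $g$ by the factor $(1-(1+\lambda\gamma)^{-\ell})/(\tau\gamma)$. This factor is uniformly bounded and has the same limit. $\square$

### A.2 Proof of Theorem 3.1

Let $\mathcal H$ be the reproducing kernel Hilbert space of $H$, and let $\kappa=\max_xH(x,x)$. Then $1\le\kappa\lesssim\lambda^{-d/2}$ and $\|u\|_\infty\le\sqrt\kappa\|u\|_{\mathcal H}$.

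For a signed measure $\sigma$, put $H\sigma=\int H(\cdot,y)d\sigma(y)$, so that $\langle H\sigma,u\rangle_{\mathcal H}=\sigma(u)$. The function $1=H\nu$ is a unit vector, with orthogonal complement $\mathcal H_0=\{u:\nu(u)=0\}$.

For a probability measure $\alpha$, define $Q_\alpha u=H(u\alpha)$ on $\mathcal H$. Since $\langle Q_\alpha u,u\rangle_{\mathcal H}=\alpha(u^2)$, we have

$$\|u\|^2_{L^2(\alpha)}\le\|Q_\alpha\|\,\|u\|^2_{\mathcal H},\qquad\|H(w\alpha)\|^2_{\mathcal H}\le\|Q_\alpha\|\,\|w\|^2_{L^2(\alpha)}.\tag{A.3}$$

Applying $Q_\alpha-Q_\beta$ to $1$ shows that $\|H(\alpha-\beta)\|_{\mathcal H}\le\|Q_\alpha-Q_\beta\|$. Finally, $Q_\nu=P$. By Mercer's theorem, $P$ is self-adjoint on $\mathcal H_0$ with the same eigenvalues as on $L_0^2$.

The function $B_\alpha=e^{(\omega_\nu-\omega_\alpha)/\lambda}$ satisfies $B_\alpha=H(\alpha/B_\alpha)$. Therefore

$$\langle B_\alpha,B_\beta\rangle_{\mathcal H}=\beta(B_\alpha/B_\beta),\qquad\|B_\alpha\|_{\mathcal H}=1.$$

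We begin with estimates that do not require the measures to be close to $\nu$.

**Lemma A.2.** *Let $\alpha,\alpha',\beta$ be probability measures on $\mathcal X$.*

*(i) One has $\|B_\alpha-1\|_{\mathcal H}\le\|H(\alpha-\nu)\|_{\mathcal H}$. If $B_\alpha\ge1/2$, then $\|H(\alpha-\nu)\|_{\mathcal H}\le(1+2\|Q_\alpha\|)\|B_\alpha-1\|_{\mathcal H}$.*

*(ii) Run (2.2) from $\varphi_0=\omega_\alpha$, and let $\xi=\varphi_\ell-\varphi_0$. If $\alpha(\xi)\le\alpha'(\xi)$, then*

$$\tfrac\lambda2\|B_\alpha-B_\beta\|_{\mathcal H}^2\le S_\lambda(\alpha',\beta).$$

*Proof.* (i) With $B=B_\alpha$, we have

$$\|B-1\|_{\mathcal H}^2=(\alpha/B-\nu)(B-1)=(\alpha-\nu)(B-1)-\alpha\big((B-1)^2/B\big).$$

Dropping the last term gives the first bound. The second follows from (A.3) and the identity $H(\alpha-\nu)=B-1+H(\frac{B-1}B\alpha)$.

(ii) Since $-\log x\ge1-x$,

$$\beta(\omega_\alpha-\omega_\beta)\ge\lambda\big(1-\beta(B_\alpha/B_\beta)\big)=\tfrac\lambda2\|B_\alpha-B_\beta\|_{\mathcal H}^2.\tag{A.4}$$

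In the same way, $\alpha'(\omega_\alpha)\ge\alpha'(\omega_{\alpha'})$. By Lemma 2.1, $\alpha'(\xi)\ge\alpha(\xi)\ge0$, and so $\alpha'(\varphi_\ell)\ge\alpha'(\omega_{\alpha'})$. As $\psi_1=\omega_\alpha$, Lemma 2.1 and (2.1) give

$$\beta(\omega_\alpha)\le\beta(\psi_\ell)\le W_\lambda(\alpha',\beta)-\alpha'(\varphi_\ell)\le W_\lambda(\alpha',\beta)-\alpha'(\omega_{\alpha'}).$$

Subtract $\beta(\omega_\beta)$ and use (A.4). $\square$

We next linearize the iterations, uniformly in their number.

**Lemma A.3.** *There is $\delta_0>0$ with the following property. Suppose that $\|Q_\alpha-P\|\le\epsilon$ and $\|Q_\beta-P\|\le\epsilon$, where $\sqrt\kappa\,\epsilon\le\delta_0\lambda^2$. Run (2.2) from $\varphi_0=\omega_\alpha$. Then $\varphi_\ell-\varphi_0=\mathrm{const}-\lambda(z+\zeta)$, where*

$$\|z\|_{\mathcal H}\lesssim N\epsilon,\qquad\Big\|z-\sum_{0\le i<\ell}P^{2i}H(\beta-\alpha)\Big\|_{\mathcal H}\lesssim\sqrt\kappa N^3\epsilon^2,$$

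*and $\sigma(|\zeta|)\lesssim\|Q_\sigma\|N^2\epsilon^2$ for every probability measure $\sigma$.*

*Proof.* For $u\in\mathcal H_0$ with $1+u>0$, define $T_\alpha(u)\in\mathcal H_0$ by requiring $1+T_\alpha(u)$ to be proportional to $H(\alpha/(1+u))$. We have

$$H\Big(\frac\alpha{1+u}\Big)=1+H(\alpha-\nu)-Pu+R,\qquad R=(P-Q_\alpha)u+H\Big(\frac{u^2}{1+u}\alpha\Big).$$

Suppose that $\sqrt\kappa(\|u\|_{\mathcal H}+\epsilon)$ is smaller than a suitable constant. Then (A.3) gives $\|R\|_{\mathcal H}\lesssim\epsilon\|u\|_{\mathcal H}+\sqrt\kappa\|u\|_{\mathcal H}^2$. The two linear terms lie in $\mathcal H_0$, so the normalizing constant is $1+\nu(R)$. Hence, in $\mathcal H_0$,

$$T_\alpha(u)=H(\alpha-\nu)-Pu+O\big(\sqrt\kappa(\|u\|_{\mathcal H}+\epsilon)^2\big).\tag{A.5}$$

The same expansion holds for $\beta$.

Define $u_j\in\mathcal H_0$ by $1+u_j\propto e^{(\omega_\nu-\varphi_j)/\lambda}$. The iteration reads $u_j=T_\beta(T_\alpha(u_{j-1}))$, and the initialization gives $u_0=T_\alpha(u_0)$. By Lemma A.2(i), $\|u_0\|_{\mathcal H}\le2\epsilon$.

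Put $z_j=u_j-u_0$. As long as $\sqrt\kappa(\|z_{j-1}\|_{\mathcal H}+\epsilon)$ is small, three applications of (A.5) give

$$z_j=H(\beta-\alpha)+P^2z_{j-1}+R_j,\qquad R_j\in\mathcal H_0,\quad\|R_j\|_{\mathcal H}\lesssim\sqrt\kappa(\|z_{j-1}\|_{\mathcal H}+\epsilon)^2.$$

By Lemma A.1(ii), there is a constant $M$ with $\sum_{i<\ell}\|P^{2i}\|\le MN$ on $\mathcal H_0$. Let $j\le\ell$, and suppose that $\|z_i\|_{\mathcal H}\le3MN\epsilon$ for $i<j$. For $\delta_0$ small, the recursion is then valid up to step $j$, with

$$\|R_i\|_{\mathcal H}\le C\sqrt\kappa N^2\epsilon^2\le\epsilon\qquad(i\le j).$$

Summing the recursion gives $\|z_j\|_{\mathcal H}\le3MN\epsilon$. This closes the induction and proves both bounds for $z=z_\ell$.

Finally, set $\zeta=\log(1+u_\ell)-\log(1+u_0)-z_\ell$. Then $|\zeta|\le u_\ell^2+u_0^2$, and (A.3) gives the last bound. The case $\ell=\infty$ follows by passing to the limit. $\square$

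These two lemmas yield a deterministic form of Theorem 3.1.

**Proposition A.1.** *There is $\delta_1>0$ with the following property. Let $\hat\nu,\hat\mu_1,\dots,\hat\mu_K$ be any probability measures on $\mathcal X$, and set*

$$\epsilon_0=\max\Big(\|Q_{\hat\nu}-Q_\nu\|,\ \max_k\|Q_{\hat\mu_k}-Q_{\mu_k}\|\Big).$$

*If $\sqrt\kappa\,\epsilon_0\le\delta_1\lambda^3$, then*

$$\big\|\hat\theta^S-\theta^*-(\hat\nu-\hat\mu_{\theta^*})(\chi[F_{\lambda,\ell}])\big\|\lesssim\sqrt\kappa N^2\epsilon_0^2.$$

*Proof.* Write $\hat\theta=\hat\theta^S$, $\eta=\|\hat\theta-\theta^*\|$, $\alpha=\hat\mu_{\hat\theta}$, $\alpha'=\hat\mu_{\theta^*}$ and $\beta=\hat\nu$. Since $\mu_k\lesssim\nu$, all the operators $Q$ below have bounded norm.

*Localization.* Let $\xi'$ be the first variation of $S_\lambda(\cdot,\beta)$ at $\alpha'$. Convexity, followed by Lemma A.3 for the pair $(\alpha',\beta)$ with $\ell=\infty$, gives

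$$S_\lambda(\alpha',\beta)\le(\alpha'-\beta)(\xi')\lesssim\epsilon_0^2/\lambda.$$

By (3.1) and Lemma A.2, $\|B_\alpha-1\|_{\mathcal H}\lesssim\epsilon_0/\lambda$. For $\delta_1$ small this implies $B_\alpha\ge1/2$, and therefore $\|H(\alpha-\nu)\|_{\mathcal H}\lesssim\epsilon_0/\lambda$.

With $v=(\hat\theta-\theta^*)^\top s$, Lemma A.1(iii) for $\ell=1$ gives $\|H(\mu_{\hat\theta}-\nu)\|_{\mathcal H}^2=\langle v,Pv\rangle\gtrsim\eta^2$. Since $\|H(\alpha-\mu_{\hat\theta})\|_{\mathcal H}\le\epsilon_0$, we obtain

$$\eta\lesssim\epsilon_0/\lambda.\tag{A.6}$$

In particular, $\hat\theta$ is an interior point. Thus (3.1) means that $(\hat\mu_k-\hat\mu_K)(\xi_{\hat\theta})=0$ for all $k$.

*Expansion.* We have $\|Q_\alpha-P\|\le\epsilon:=\epsilon_0+C\eta$. By (A.6), Lemma A.3 applies to $(\alpha,\beta)$. The stationarity equations become $(\hat\mu_k-\hat\mu_K)(z)=O(N^2\epsilon^2)$. Replacing $\hat\mu_k$ by $\mu_k$ costs at most $\epsilon_0\|z\|_{\mathcal H}$, so $\nu(sz)=O(N^2\epsilon^2)$.

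Put $F=F_{\lambda,\ell}$. Since $\nu(s\,P^{2i}H\sigma)=\sigma(P^{2i+1}s)$, the expansion of $z$ gives

$$(\beta-\alpha)(Fs)=O(\sqrt\kappa N^3\epsilon^2).$$

Let $A=\nu((Fs)s^\top)$. Lemma A.1 gives $\|A^{-1}\|\lesssim1/N$ and $\|Fs_k\|_{\mathcal H}\lesssim N\|Ps_k\|_{\mathcal H}\lesssim N$. Hence

$$(\alpha-\alpha')(Fs)=A(\hat\theta-\theta^*)+O(N\eta\epsilon_0).$$

Combining the last two displays, we obtain

$$\hat\theta-\theta^*=(\beta-\alpha')(\chi[F])+O\big(\sqrt\kappa N^2(\epsilon_0+\eta)^2\big).\tag{A.7}$$

The linear term is $O(\epsilon_0)$. By (A.6), $\sqrt\kappa N^2(\epsilon_0+\eta)\lesssim\delta_1$. For $\delta_1$ small, (A.7) therefore implies $\eta\lesssim\epsilon_0$. Substituting this bound in (A.7) finishes the proof. $\square$

**Conclusion of the proof of Theorem 3.1.** Each empirical operator $Q$ is an average of independent operators of Hilbert–Schmidt norm at most $\kappa$. Hence $\epsilon_0=O_P(\kappa/\sqrt n)$, and

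$$\frac{\sqrt\kappa\,\epsilon_0}{\lambda^3}=O_P\big((n\lambda^{3d/2+6})^{-1/2}\big),\qquad\sqrt{n\kappa}\,N^2\epsilon_0^2=O_P\big((n\lambda^{5d/2+4})^{-1/2}\big).$$

Both quantities tend to zero, so Proposition A.1 gives (3.2).

In cases (a) and (b), Lemma A.1 shows that $\chi[F_{\lambda_n,\ell_n}]\to\chi[F]$ in $L^2(\nu)$. For a deterministic function $g$, the variable $\sqrt n(\hat\nu-\hat\mu_{\theta^*})(g)$ is centered with variance $O(\|g\|_2^2)$. We may thus replace the influence function by its limit and apply the central limit theorem. $\square$

### A.3 Proof of Theorem 3.2

In this section, $\alpha=\mu_\theta$, $\eta=\|\theta-\theta^*\|$, $\beta$ is an arbitrary probability measure on $\mathcal X$, and $\varphi_0=0$. Note that $|d\nu/d\alpha-1|\lesssim\eta$.

Let $D_j=\alpha(\varphi_j)+\beta(\psi_j)$. Since $\psi_1\ge0$, Lemma 2.1 shows that $D_j$ is nondecreasing and that

$$\lambda jh_j\le\lambda\sum_{i\le j}h_i\le D_j.\tag{A.8}$$

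We have $h_j=\alpha(r_j-1-\log r_j)$ and $r-1-\log r\ge(\sqrt r-1)^2$. It follows that

$$\alpha\big((\sqrt{r_j}-1)^2\big)\le h_j,\qquad\alpha(|\log r_j|)\le\alpha(|r_j-1|)+h_j\le2\sqrt{h_j}+h_j.\tag{A.9}$$

We first bound the transport costs $q_j=\pi_j(c)$ and $q_j'=\pi_j'(c)$ of the unfinished plans.

**Lemma A.4.** *For every $j\ge1$, one has $W_0(\rho_j,\alpha)\lesssim h_j$ and $q_j+q_j'\lesssim D_j+h_j$. Moreover,*

$$\eta^2\lesssim D_\ell/\tau+W_0(\nu,\beta).\tag{A.10}$$

*Proof.* Let $b=\alpha((r_j-2)_+)$ and $\tilde r=\min(r_j,2)+b$. Then $\tilde r\alpha$ is a probability measure, and (A.9) gives $b+\alpha((\tilde r-1)^2)\lesssim h_j$. Since $\mathcal X$ is bounded, $W_0(\rho_j,\tilde r\alpha)\lesssim b$. By [28, Theorem 1] and the Poincaré inequality, which holds uniformly in $\theta$,

$$W_0(\tilde r\alpha,\alpha)\le4\|(\tilde r-1)\alpha\|_{\dot H^{-1}(\alpha)}^2\lesssim\alpha((\tilde r-1)^2).$$

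This proves the first claim.

Splitting according to whether $r_j\ge1/2$, and using (A.9), gives $q_j\le2q_j'+Ch_j$. The density of $\pi_j'$ with respect to $\rho_j\otimes\beta$ is $e^{(\varphi_j\oplus\psi_j-c)/\lambda}$. As relative entropy is nonnegative,

$$q_j'\le D_j+(\rho_j-\alpha)(\varphi_j).$$

The function $\varphi_j-\|\cdot\|^2$ is concave, and

$$\nabla\varphi_j(x)=2\int(x-y)\,\pi_j(dy|x),\qquad\alpha(\|\nabla\varphi_j\|^2)\le4q_j.\tag{A.11}$$

Integrate the inequality $\varphi_j(x')-\varphi_j(x)\le\nabla\varphi_j(x)\cdot(x'-x)+\|x'-x\|^2$ against an optimal coupling of $\alpha$ and $\rho_j$. This gives

$$(\rho_j-\alpha)(\varphi_j)\le2\sqrt{q_jW_0(\rho_j,\alpha)}+W_0(\rho_j,\alpha)\le q_j/4+Ch_j.$$

Thus $q'_j\le D_j+q'_j/2+Ch_j$, which proves the second claim.

Finally, $(\alpha-\nu)(s)=I(\theta-\theta^*)$ and $s$ is Lipschitz. Therefore

$$\eta^2\lesssim W_0(\alpha,\nu)\lesssim W_0(\alpha,\rho_\ell)+q'_\ell+W_0(\beta,\nu).$$

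Together with (A.8), this gives (A.10) for finite $\ell$. The case $\ell=\infty$ follows by passing to the limit. $\square$

The next lemma says that one Sinkhorn iteration is, in a weak sense, an implicit Euler step for a heat equation.

**Lemma A.5.** *If $g\in C^2(\mathcal X)$ has zero normal derivative, then*

$$\big|\nu\big(\varphi_j(1+\lambda\mathcal L)g\big)-\nu(\varphi_{j-1}g)+\lambda(\beta-\alpha)(g)\big|\lesssim\lambda\|g\|_{C^2}(D_j+h_j+\eta^2).$$

*Proof.* Assume that $\|g\|_{C^2}=1$, and write $\approx$ for equality up to $O(D_j+h_j+\eta^2)$. First,

$$\begin{aligned}(\beta-\rho_j)(g)&\approx\pi_j'\big(\nabla g(x)\cdot(y-x)\big)\\&\approx\pi_j\big(\nabla g(x)\cdot(y-x)\big)=-\tfrac12\alpha(\nabla g\cdot\nabla\varphi_j)\\&\approx-\tfrac12\nu(\nabla g\cdot\nabla\varphi_j)=-\nu(\varphi_j\mathcal Lg).\end{aligned}$$

The first error is $O(q_j')$ by Taylor's formula. For the second, write $r_j-1=(\sqrt{r_j}-1)(\sqrt{r_j}+1)$ and apply the Cauchy–Schwarz inequality, which gives $O(\sqrt{h_j(q_j+q_j')})$. The third is $O(\eta\sqrt{q_j})$ by (A.11). Lemma A.4 shows that all three have the required size.

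Next, by (A.9),

$$(\rho_j-\alpha)(g)\approx\alpha(g\log r_j)\approx\nu(g\log r_j)=\lambda^{-1}\nu\big(g(\varphi_{j-1}-\varphi_j)\big).$$

Add the two relations and multiply by $\lambda$. $\square$

We apply this lemma to the test functions $g_i=(1+\lambda\mathcal L)^{-i}s$, which have zero normal derivative for $i\ge1$.

**Lemma A.6.** *One has $\lambda\sum_{i\ge1}\|g_i\|_{C^2}\lesssim1$ and $\|g_i\|_{C^2}\lesssim(\lambda i)^{-3/4}$.*

*Proof.* Fix $q=2d$. We use two standard facts on Neumann problems with smooth data (see [22, Chapters 2 and 3]):

- $\|\mathcal L^me^{-u\mathcal L}\|_{L^q\to L^q}\lesssim u^{-m}$ for $0<u\le1$;
- $\|g\|_{W^{2m,q}}\lesssim\|\mathcal L^mg\|_{L^q}+\|g\|_{L^q}$ on the domain of $\mathcal L^m$.

Let $\vartheta$ be smooth, supported near $0$, with $\vartheta'(0)=1$. Extend the outward derivative $\partial_{\mathbf n}s$ smoothly to $\mathcal X$, and set

$$s_u=s+\sqrt u\;\vartheta\big(\operatorname{dist}(\cdot,\partial\mathcal X)/\sqrt u\big)\,\partial_{\mathbf n}s.$$

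Then $s_u$ has zero normal derivative, $\|s-s_u\|_\infty\lesssim\sqrt u$, and $\|s_u\|_{C^2}\lesssim u^{-1/2}$. Applying the two facts to the decomposition $s=s_u+(s-s_u)$ gives $\|e^{-u\mathcal L}s\|_{W^{2m,q}}\lesssim u^{1/2-m}$ for $m=1,2$ and $u\le1$.

We now use the Gagliardo–Nirenberg inequality $\|g\|_{C^2}\lesssim\|g\|_{W^{2,q}}^{3/4}\|g\|_{W^{4,q}}^{1/4}$ for $u\le1$. For $u\ge1$, we use the spectral gap and the boundedness of $e^{-\mathcal L/2}:L^2\to C^2$. For some $\gamma>0$, we obtain

$$\|e^{-u\mathcal L}s\|_{C^2}\lesssim u^{-3/4}e^{-\gamma u},\qquad u>0.$$

Finally, $g_i=\mathbb E[e^{-U_i\mathcal L}s]$, where $U_i$ has the Gamma law of shape $i$ and scale $\lambda$. The densities of the $U_i$ sum to $1/\lambda$, and $\mathbb EU_i^{-3/4}\lesssim(\lambda i)^{-3/4}$. Both claims follow. $\square$

**Conclusion of the proof of Theorem 3.2.** Let $\ell$ be finite. Apply Lemma A.5 at step $j$ with $g=g_{\ell+1-j}$, and sum over $j\le\ell$. Since $(1+\lambda\mathcal L)g_i=g_{i-1}$ and $\varphi_0=0$, the sum telescopes. With $\bar g=\lambda G_{\lambda,\ell}s$, we get

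$$\|\nu(\varphi_\ell s)+(\beta-\alpha)(\bar g)\|\lesssim\lambda\sum_{j\le\ell}\|g_{\ell+1-j}\|_{C^2}(D_\ell+h_j+\eta^2)\lesssim\frac{D_\ell}\tau+\eta^2.\tag{A.12}$$

To justify the last step, note that $h_j\le2D_\ell/\tau$ for $j>\ell/2$, by (A.8). For $j\le\ell/2$, we have $\|g_{\ell+1-j}\|_{C^2}\lesssim1/\tau$ and $\lambda\sum_jh_j\le D_\ell$. The resulting bound extends to $\ell=\infty$ by passing to the limit.

For every eigenvalue $\gamma>0$ of $\mathcal L$,

$$\lambda\sum_{i=1}^\ell(1+\lambda\gamma)^{-i}=\frac{1-(1+\lambda\gamma)^{-\ell}}\gamma\ge\frac\tau{1+\gamma}.$$

Hence $A=\nu(\bar gs^\top)$ satisfies $\|A^{-1}\|\lesssim1/\tau$. The maximum principle and Lemma A.6 give $\|\bar g\|_\infty\lesssim\tau$. Thus $\chi[G_{\lambda,\ell}]=A^{-1}\bar g$ is uniformly bounded.

Now take $\theta=\hat\theta^W$ and $\beta=\hat\nu$. Stationarity tested at $\theta^*$, followed by (2.1), gives

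$$D_\ell\le\nu(\varphi_\ell)+\hat\nu(\psi_\ell)\le W_\lambda(\nu,\hat\nu).$$

By (A.10), $\eta^2\lesssim W_\lambda(\nu,\hat\nu)/\tau$. If $\theta$ lies on the boundary of the simplex, then $\eta\gtrsim1$, and (3.4) holds because its left-hand side is bounded. Otherwise, stationarity means that $\nu(\varphi_\ell s)=0$. Since $\alpha(\bar g)=A(\theta-\theta^*)$, multiplying (A.12) by $A^{-1}$ proves (3.4).

For the limit law, we use $W_\lambda-W_0\lesssim\lambda\log(2/\lambda)$ [12, Theorem 1] and $\mathbb EW_0(\nu,\hat\nu)\lesssim\mathcal E_n$. The second bound is the standard matching rate for densities bounded above and below on a cube (see [24]), and it transfers to $\mathcal X$ by a bi-Lipschitz map. Under (3.5), the remainder in (3.4) is therefore $o_P(n^{-1/2})$, and $\lambda_n\to0$. Lemma A.1(iv) and the central limit theorem conclude the proof. $\square$

### A.4 Proof of Theorem 3.3

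Since $\nu(\chi[F]s^\top)=\mathrm{Id}$, the matrix $V[F]-I^{-1}$ is the covariance of $\chi[F]-I^{-1}s$. It is positive semidefinite. It vanishes exactly when $F\mathcal S=\mathcal S$, that is, when $\mathcal S$ is spanned by eigenfunctions of $F$. In every other case, $\det V[F]>\det I^{-1}$.

To compare two filters, fix an orthonormal basis $(e_i)$ of $L_0^2$, and identify a sequence with the corresponding diagonal operator.

**Lemma A.7.** *Let $a_i>0$ and $b_i\ge1$ be bounded sequences. Suppose that both are strictly decreasing functions of a real sequence $\gamma_i$. If $\mathcal S$ is not spanned by eigenfunctions of $a$, then $\det V[ab]>\det V[a]$.*

*Proof.* Put $z_i=\nu(se_i)$ and $M(a)=\sum_ia_iz_iz_i^\top$. Then $V[a]=M(a)^{-1}M(a^2)M(a)^{-1}$. The function

$$\Phi(u,v)=\log\det M(a^ub^v)$$

is smooth for $u>0$, because $\sum_i\|z_i\|^2<\infty$ and $a_i^u|\log a_i|^m$ is bounded for each $m$, locally uniformly in $u$. Moreover, $\log\det V[ab^v]=\Phi(2,2v)-2\Phi(1,v)$. Hence

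$$\frac d{dv}\Big|_{v=0}\log\det V[ab^v]=2\int_1^2\partial_u\partial_v\Phi(u,0)\,du.$$

Let $\Pi_{ij}=(a_ia_j)^{u/2}z_i^\top M(a^u)^{-1}z_j$. This is the matrix of the orthogonal projection onto $a^{u/2}\mathcal S$, so $\sum_j\Pi_{ij}^2=\Pi_{ii}$. Differentiation gives

$$\begin{aligned}\partial_u\partial_v\Phi(u,0)&=\sum_i\Pi_{ii}\log a_i\log b_i-\sum_{i,j}\Pi_{ij}^2\log a_j\log b_i\\&=\frac12\sum_{i,j}\Pi_{ij}^2\,\log\frac{a_i}{a_j}\,\log\frac{b_i}{b_j}.\end{aligned}$$

All sums converge absolutely. This is the classical covariance identity for a determinantal point process, and here each term of the last sum is nonnegative.

If that sum vanished, then $\Pi_{ij}=0$ whenever $a_i\ne a_j$, so $\Pi$ would commute with $a$. The space $a^{u/2}\mathcal S$, and therefore $\mathcal S$, would be spanned by eigenfunctions of $a$. Thus the derivative at $v=0$ is positive.

The same argument applies with $ab^v$ in place of $a$, since this operator has the same eigenspaces. The derivative is therefore positive for all $v\in[0,1]$. $\square$

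For part (ii) of the theorem, let $\gamma_i$ be the eigenvalues of $\mathcal L$ on $L_0^2$, and let $0<t<t'\le\infty$. Up to scalar factors, $F_t=a$ and $F_{t'}=ab$, where

$$a_i=\frac{1-e^{-t\gamma_i}}{\gamma_i},\qquad b_i=\frac{1-e^{-t'\gamma_i}}{1-e^{-t\gamma_i}}.$$

Both sequences are bounded, since $\inf_i\gamma_i>0$, and both are strictly decreasing in $\gamma_i$. For $b_i$, this follows by logarithmic differentiation from the strict decrease of $y\mapsto y/(e^y-1)$.

For part (i), write the eigenvalues of $P_\lambda$ on $L_0^2$ as $e^{-\gamma_i/2}$. Take $a_i=\sum_{j=1}^\ell e^{-(j-1/2)\gamma_i}$, and the same $b_i$ with $(t,t')=(\ell,\ell')$. Then $F_{\lambda,\ell}=a$ and $F_{\lambda,\ell'}=ab$.

In both cases, the filters have the same eigenspaces as the underlying operator. Lemma A.7 and the first paragraph of this section prove the theorem. $\square$

## B Proofs of the extensions

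### B.1 Proof of Corollary 3.2

Let $w_k=\varrho_k\theta_k^{*2}$, and set

$$\bar\theta=\frac{\theta^*+w}{1+|w|},\qquad\theta'=\frac{\theta^*+\hat w}{1+|\hat w|}.$$

By Theorem 3.1, $\theta'-\bar\theta=O_P(n^{-1/2})$. We apply Proposition A.1 with $\mu_{\bar\theta}$ as reference measure and $\tilde\nu$ as data. Its quantity $\epsilon_0$ is again $O_P(\kappa/\sqrt n)$. Thus

$$\tilde\theta-\bar\theta=(\tilde\nu-\hat\mu_{\bar\theta})(\bar\chi_n)+o_P(n^{-1/2}).$$

Here $\bar\chi_n$ is deterministic and converges in $L^2$ to $\bar\chi=\bar I^{-1}\bar s$, where $\bar s$ and $\bar I$ are the score and the information at $\bar\theta$. We also have $(\hat\mu_{\theta'}-\hat\mu_{\bar\theta})(\bar\chi_n)=\theta'-\bar\theta+O_P(1/n)$. Subtracting and multiplying by $1+|\hat w|$ gives

$$\sqrt n(\check\theta-\theta^*)=Z_n+o_P(1),\qquad Z_n=\sqrt n(\hat\nu-\hat\mu_{\theta^*})(\bar\chi).$$

Consider the local alternatives $\theta^*+h/\sqrt n$ and $f_k(1+g_k/\sqrt n)$, with $g_k$ smooth and $\mu_k(g_k)=0$. They are locally asymptotically normal, with central sequence

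$$\Delta_n=\sqrt n\Big(\hat\nu(g_0)+\sum_k\varrho_k^{-1}\hat\mu_k(g_k)\Big),\qquad g_0=h^\top s+\sum_k\theta_k^*g_k\frac{f_k}f.$$

The covariance of $Z_n$ and $\Delta_n$ tends to

$$\nu(g_0\bar\chi)-\sum_k\theta_k^*\mu_k(g_k\bar\chi)=\nu(\bar\chi s^\top)h=h,$$

where we used $s\,\nu=\bar s\,\mu_{\bar\theta}$. By Le Cam's third lemma, $\check\theta$ is regular.

By the convolution theorem [29, Section 3.11], a regular asymptotically linear estimator is efficient if each of its coordinates is asymptotically a central sequence. Let $\zeta$ be a coordinate of $\bar\chi$, and choose $g_k=-\varrho_k\theta_k^*(\zeta-\mu_k(\zeta))$. It remains to find $h$ such that $g_0=\zeta-\nu(\zeta)$, that is,

$$(h^\top s)f=(\zeta-\nu(\zeta))f+\sum_kw_k(\zeta-\mu_k(\zeta))f_k.$$

By the definition of $\bar s$, the function $\zeta\,(f+\sum_kw_kf_k)$ is a linear combination of the $f_k$. The right-hand side is therefore such a combination, and its integral is zero. It lies in the span of the $f_k-f_K$, so $h$ exists. $\square$

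### B.2 Proof of Proposition 3.1

Lemmas A.1 to A.3 and Section A.4 do not use the mixture structure. Let $\eta=\|\theta-\theta^*\|$ and $\epsilon_0=\|Q_{\hat\nu}-P\|$. Near $\theta^*$,

$$f_\theta=\big(1+(\theta-\theta^*)^\top s+O(\eta^2)\big)f,\qquad\nabla_\theta f_\theta=(s+O(\eta))f,\qquad\int\nabla_\theta f_\theta\,dx=0.$$

For $\delta$ small, and with probability tending to one, Lemma A.3 applies to $(\mu_\theta,\hat\nu)$ for all $\eta\le\delta\lambda^{2+d/4}$, with $\epsilon=\epsilon_0+C\eta$. Put $F=F_{\lambda,\ell}$ and $A=\nu((Fs)s^\top)$. The computation leading to (A.7) gives

$$\Psi(\theta):=(\lambda A)^{-1}\int\xi_\theta\nabla_\theta f_\theta\,dx=\theta-\theta^*-\hat\nu(\chi[F])+O\big(\sqrt\kappa N^2(\epsilon_0+\eta)^2\big).$$

After decreasing $\delta$, the remainder is at most $(\epsilon_0+\eta)/2$ with probability tending to one. Also, $\hat\nu(\chi[F])=O(\epsilon_0)$. The continuous map $\theta\mapsto\theta-\Psi(\theta)$ therefore preserves a ball of radius $C\epsilon_0$ around $\theta^*$, and Brouwer's theorem gives a root.

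The same estimate shows that every root in the stated neighborhood has $\eta\lesssim\epsilon_0$. It thus satisfies the bound of Proposition A.1, and we conclude as in Theorem 3.1. $\square$

### B.3 Proof of Proposition 4.1

In this proof, constants depend only on $\nu$. Let $(e_j)$ be an orthonormal eigenbasis of $\mathcal L$ on $L_0^2$, with eigenvalues $\gamma_j\to\infty$. Put $F=\lambda F_{\lambda,\infty}=P\mathcal L_\lambda^{-1}$. By Lemma A.1(ii) and (iii), uniformly in $\lambda$,

$$\|Fw\|_2^2+\nu(\|\nabla Fw\|^2)\lesssim\|w\|_2^2,\qquad\langle e_1,Fe_1\rangle\gtrsim1.$$

Integration by parts gives

$$|\langle e_j,Fw\rangle|=\frac{|\nu(\nabla e_j\cdot\nabla Fw)|}{2\gamma_j}\lesssim\gamma_j^{-1/2}\|w\|_2.$$

With $\epsilon=\gamma_j^{-1/4}$, this means that $\|Fe_j\|_2\lesssim\epsilon^2$. Let $v=e_j+\epsilon e_1$. For $j$ large,

$$\langle v,Fv\rangle\lesssim\epsilon^2,\qquad\|Fv\|_2\ge\epsilon\|Fe_1\|_2-C\epsilon^2\gtrsim\epsilon.$$

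Take $f_{1,2}=\big(1\pm v/(2\|v\|_\infty)\big)f$. These densities satisfy Assumption 2.1, and the score is proportional to $v$. Hence, for every $\lambda\in(0,1]$,

$$I\,V_{\lambda,\infty}=\frac{\|v\|_2^2\,\|Fv\|_2^2}{\langle v,Fv\rangle^2}\gtrsim\gamma_j^{1/2}.$$

This exceeds $M$ for $j$ large enough. Letting $\lambda\to0$ and using Lemma A.1(iv) gives the same bound for $V_\infty$. $\square$
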